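# A short proof of weak convergence for a relaxed inertial Tseng method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mzimela, Izuchukwu, Mebawondu and Narain proved weak convergence of a relaxed inertial Tseng method for a solvable inclusion $0\in(A+B)x$ in a real Hilbert space, where $A$ is monotone and Lipschitz continuous and $B$ is maximal monotone. We give a short, self-contained proof of their theorem. After a change of variables, one algebraic identity shows that a sum of two squared distances is eventually nonincreasing. No second-order difference inequality, separate boundedness argument or Alvarez–Attouch lemma is needed. The proof also requires less of the parameters. The inertial factors may vary arbitrarily in an interval $[0,\theta]$ with $\theta<1$, provided that the relaxation factors are bounded away from zero and are eventually at most $(1-\theta)^2/(1-\theta+2\theta^2)$.

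**Keywords** Monotone inclusion problem · Tseng's method · Inertia and relaxation · Fejér monotonicity · Weak convergence

**Mathematics Subject Classification** 47H05 · 47J25 · 65K15

## 1 Introduction

Throughout, $H$ is a real Hilbert space. Recall the following notions.

(a) A map $A:H\to H$ is $L$-Lipschitz continuous if $\|Ax-Ay\|\le L\|x-y\|$ for all $x,y\in H$.

(b) An operator $B:H\to2^H$, possibly single-valued, is monotone if $\langle u-v,x-y\rangle\ge0$ whenever $u\in Bx$ and $v\in By$.

(c) A monotone operator is maximal monotone if it has no proper monotone extension.

The resolvent of $B$ with parameter $\lambda>0$ is $J_\lambda^B=(I+\lambda B)^{-1}$. For a monotone Lipschitz continuous $A$ and a maximal monotone $B$, we consider the problem

$$\text{find }x\in H\text{ with }0\in(A+B)x,\tag{1.1}$$

and we write $\Omega$ for its set of solutions.

The forward-backward iteration $x_{n+1}=J_\lambda^B(x_n-\lambda Ax_n)$ (see [10]) need not converge in this generality. Tseng [16] obtained convergence by adding a second forward step. His method is often combined with a relaxation factor $\tau_n$ and with the inertial extrapolation

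$$w_n=x_n+\theta_n(x_n-x_{n-1}).$$

Inertia goes back to Polyak [15] and, for monotone operators, to Alvarez and Attouch [1]. Conditions linking $\theta_n$ and $\tau_n$ in related methods were given in [3, 6, 9].

Mzimela, Izuchukwu, Mebawondu and Narain [13, Theorem 4.2] proved weak convergence of the relaxed inertial Tseng method with adaptive step sizes, under explicit bounds on $\theta_n$ of the kind introduced by Dong [9]. The closest earlier work is that of Boţ, Sedlmayer and Vuong [7, Theorem 3], who studied the same iteration with the same step size rule. The most economical treatment of the inertial part known to us is due to Maulén, Fierro and Peypouquet [11, Lemma 2 and Theorem 4], for quasi-nonexpansive operators. For $p\in\Omega$, the proofs in [7, 11, 13] all pass through four stages.

1. Expanding $\|w_n-p\|^2$ and $\|x_{n+1}-w_n\|^2$ gives a second-order difference inequality for $\|x_n-p\|^2$.
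2. The hypothesis $\theta_n\le\theta_{n+1}$ yields a nonincreasing energy which, up to a shift of index, has the form
$$\|x_n-p\|^2-\theta_n\|x_{n-1}-p\|^2+\psi_n\|x_n-x_{n-1}\|^2.\tag{1.2}$$
3. Since (1.2) has a negative term, a separate argument bounds it from below. This gives $\sum\|x_{n+1}-x_n\|^2<\infty$.
4. One returns to the first inequality and applies, or reproves, a lemma of Alvarez and Attouch [1] to show that $\|x_n-p\|$ converges.

The aim of this paper is to replace these four stages by one identity. For an auxiliary point $u_n$ on the line through $x_{n-1}$ and $x_n$, the identity shows that

$$\|u_n-p\|^2+\|u_n-x_n\|^2\tag{1.3}$$

is eventually nonincreasing. Thus a tail of the sequence $(u_n,u_n-x_n)$ is Fejér monotone in $H\times H$ with respect to $\Omega\times\{0\}$, and the proof ends as it does without inertia. Besides $\liminf\tau_n>0$, we use only the following condition on the parameters: for some $\theta\in[0,1)$,

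$$0\le\theta_n\le\theta\ \text{ for all }n,\qquad \tau_n\le\frac{(1-\theta)^2}{1-\theta+2\theta^2}\ \text{ for all large }n.\tag{1.4}$$

The hypotheses of [13, Theorem 4.2] imply (1.4), so that theorem is obtained in full.

Several ingredients are known. The point $u_n$ is the usual auxiliary point for Nesterov-type methods (see [5]), formed with the weights $t_n$ of Attouch and Cabot [2, 3]. The estimate for one forward-backward-forward step is Tseng's [16], and the uniqueness argument for the weak limit is Opial's [14]. The threshold in (1.4) appears for convergent parameters in [11, (18)] and, up to a factor, in [3, 7]. Our contribution is the identity governing (1.3), which is valid however the inertial factors vary. For comparison, [12] treats nondecreasing factors and certain decreasing ones by two separate arguments.

Section 2 contains two elementary lemmas. Section 3 states the method and derives (1.4) from the assumptions of [13]. Section 4 proves convergence, Section 5 gives two examples, and Section 6 concludes.

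## 2 Preliminaries

We use three textbook facts (see [4]): Banach's contraction principle, the weak sequential compactness of closed balls in $H$, and Minty's theorem that the resolvents of a maximal monotone operator are single-valued, nonexpansive and defined on all of $H$. We also use the identity

$$2\langle x,y\rangle=\|x\|^2+\|y\|^2-\|x-y\|^2.\tag{2.1}$$

**Lemma 2.1** *Let $e,d,g\in H$, $t\in\mathbb R$ and $s=t-1$. Then*

$$\begin{aligned}&\|e+sd+tg\|^2+\|s(d+g)\|^2-\|e+sd\|^2-\|td\|^2\\&\qquad=t\big[2\langle e,g\rangle+(t+2s^2)\|g\|^2\big]-(t+s)\|d-sg\|^2.\end{aligned}$$

*Proof* Since $t-s=1$, both sides expand to

$$2t\langle e,g\rangle+(t^2+s^2)\|g\|^2+2s(t+s)\langle d,g\rangle-(t+s)\|d\|^2.\qquad\square$$

The next lemma is standard. We prove it by the classical contraction argument (compare [8, Lemme 2.4]), so that no theorem on the maximality of $A+B$ is required.

**Lemma 2.2** *Let $A:H\to H$ be monotone and $L$-Lipschitz continuous with $L>0$, and let $B$ be maximal monotone. If $v_k\in(A+B)y_k$, $v_k\to0$ and $y_k\rightharpoonup x$, then $x\in\Omega$.*

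*Proof* Let $\gamma=1/(2L)$. The contraction $q\mapsto J_\gamma^B(x-\gamma Aq)$ has a fixed point $q$, which satisfies $(x-q)/\gamma\in(A+B)q$. Monotonicity of $A+B$ gives

$$\langle(x-q)/\gamma-v_k,\;q-y_k\rangle\ge0.$$

In the limit, $-\|x-q\|^2\ge0$. Hence $q=x$ and $0\in(A+B)x$. $\square$

## 3 The method

We recall the assumptions and the algorithm of [13].

**Assumption 3.1** The map $A:H\to H$ is monotone and $L$-Lipschitz continuous with $L>0$, the operator $B:H\to2^H$ is maximal monotone, and $\Omega\neq\emptyset$.

To state the parameter assumption compactly, fix $\epsilon\in(0,1)$ and put

$$a_n=\frac1{\tau_{n+1}}-2,\qquad b_n=\frac1{\tau_n}+\frac1{\tau_{n+1}}-1,\qquad c_n=\frac1{\tau_n}-1-\epsilon.$$

**Assumption 3.2** (see [13, Assumption 3.2 and Remark 3.5]) We have $0=\theta_1\le\theta_2\le\cdots$, and one of the following holds for all $n\ge1$:

(1) $\tau_n\in(0,\frac12)$, $\ \frac1{\tau_n}-\frac1{\tau_{n+1}}+3>0$, and $\theta_{n+1}\le\big(b_n-\sqrt{b_n^2-4a_nc_n}\,\big)/(2a_n)$;

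(2) $\tau_n=\frac12$ and $\theta_{n+1}\le(1-\epsilon)/3$;

(3) $\tau_n\in(\frac12,1-\epsilon]$ and $\theta_{n+1}\le\sqrt{\rho_n^2+\phi_n}-\rho_n$, where $\rho_n=-b_n/(2a_n)$ and $\phi_n=-c_n/a_n$.

**Algorithm 3.3** Take $x_0,x_1\in H$, $\lambda_1>0$, $\mu\in(0,1)$, $\{\theta_n\}\subset[0,1]$ and $\{\tau_n\}\subset(0,1)$. For $n\ge1$, compute

$$\begin{aligned}
w_n&=x_n+\theta_n(x_n-x_{n-1}),\\
y_n&=J_{\lambda_n}^B(w_n-\lambda_nAw_n),\\
z_n&=y_n+\lambda_n(Aw_n-Ay_n),\\
x_{n+1}&=(1-\tau_n)w_n+\tau_nz_n,\\
\lambda_{n+1}&=\min\Big\{\lambda_n,\ \frac{\mu\|w_n-y_n\|}{\|Aw_n-Ay_n\|}\Big\},
\end{aligned}$$

with $\lambda_{n+1}=\lambda_n$ when $Aw_n=Ay_n$.

**Remark 3.4** Let Assumption 3.1 hold.

(1) The definition of $y_n$ says that $(w_n-y_n)/\lambda_n-Aw_n\in By_n$. Adding $Ay_n$ gives

$$v_n:=\frac{w_n-z_n}{\lambda_n}\in(A+B)y_n.\tag{3.1}$$

(2) The sequence $\{\lambda_n\}$ is nonincreasing and bounded below by $\min\{\lambda_1,\mu/L\}>0$, so $\lambda_n/\lambda_{n+1}\to1$. Fix $\sigma\in(\mu,1)$. For all large $n$,

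$$\|z_n-y_n\|\le\frac{\mu\lambda_n}{\lambda_{n+1}}\|w_n-y_n\|\le\sigma\|w_n-y_n\|.\tag{3.2}$$

(3) In [13] the iteration stops if $y_n=w_n$, in which case $y_n\in\Omega$ by (3.1). Our proof does not use this test, so we omit it.

**Lemma 3.5** *If the parameters of Algorithm 3.3 satisfy Assumption 3.2 and $\liminf\tau_n>0$, then they satisfy (1.4).*

*Proof* The polynomial $Q_n(r)=a_nr^2-b_nr+c_n$ has $Q_n(0)=c_n>0$ and $Q_n(1)=-2-\epsilon<0$. The three bounds in Assumption 3.2 are the formulas for its least positive root when $a_n>0$, $a_n=0$ and $a_n<0$, respectively. Hence $Q_n(\theta_{n+1})\ge0$, that is,

$$\frac{1-\theta_{n+1}}{\tau_n}\ge\frac{\theta_{n+1}(1-\theta_{n+1})}{\tau_{n+1}}+1-\theta_{n+1}+2\theta_{n+1}^2+\epsilon.$$

Let $\theta=\lim\theta_n=\sup\theta_n\le1$ and $m=\liminf 1/\tau_n<\infty$. Taking lower limits on both sides and rearranging, we get

$$(1-\theta)^2m\ge1-\theta+2\theta^2+\epsilon.$$

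Therefore $\theta<1$ and $m>(1-\theta+2\theta^2)/(1-\theta)^2$, which gives (1.4). $\square$

## 4 Convergence analysis

Assume (1.4), and define

$$t_n=1+\theta_n+\theta_n\theta_{n+1}+\theta_n\theta_{n+1}\theta_{n+2}+\cdots.$$

Then $1\le t_n\le1/(1-\theta)$ and $t_n-1=\theta_nt_{n+1}$. Put

$$u_n=x_{n-1}+t_n(x_n-x_{n-1}),\qquad V_n(p)=\|u_n-p\|^2+\|u_n-x_n\|^2.$$

The point $u_n$ is where the iterates would come to rest if they moved by inertia alone from step $n$ onwards.

We split $x_{n+1}-x_n=d_n+g_n$ into an inertial part and a correction:

$$d_n=w_n-x_n=\theta_n(x_n-x_{n-1}),\qquad g_n=x_{n+1}-w_n=\tau_n(z_n-w_n).$$

The definitions of $u_n$ and $u_{n+1}$ then read

$$u_n=x_n+t_{n+1}d_n,\qquad u_{n+1}=x_n+t_{n+1}(d_n+g_n).\tag{4.1}$$

**Lemma 4.1** *Let Assumption 3.1 and (1.4) hold for Algorithm 3.3, and let $p\in\Omega$. Then, for all large $n$,*

$$V_{n+1}(p)\le V_n(p)-(1-\sigma^2)\tau_n\|w_n-y_n\|^2-\|d_n-(t_{n+1}-1)g_n\|^2.$$

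*Proof* Write $t=t_{n+1}$, $s=t-1$ and $e=w_n-p$. By (4.1),

$$V_n(p)=\|e+sd_n\|^2+\|td_n\|^2,\qquad V_{n+1}(p)=\|e+sd_n+tg_n\|^2+\|s(d_n+g_n)\|^2.$$

So Lemma 2.1 gives

$$V_{n+1}(p)-V_n(p)=t\big[2\langle e,g_n\rangle+(t+2s^2)\|g_n\|^2\big]-(t+s)\|d_n-sg_n\|^2.\tag{4.2}$$

We bound the bracket for large $n$. By (3.1) and monotonicity, $\langle w_n-z_n,y_n-p\rangle\ge0$. Together with (2.1) and (3.2), this gives

$$2\langle w_n-z_n,e\rangle\ge2\langle w_n-z_n,w_n-y_n\rangle\ge\|w_n-z_n\|^2+(1-\sigma^2)\|w_n-y_n\|^2.\tag{4.3}$$

Multiplying by $-\tau_n$, we obtain

$$2\langle e,g_n\rangle+\frac1{\tau_n}\|g_n\|^2\le-(1-\sigma^2)\tau_n\|w_n-y_n\|^2.$$

Also, $1\le t\le1/(1-\theta)$ and (1.4) give

$$t+2s^2\le\frac1{1-\theta}+\frac{2\theta^2}{(1-\theta)^2}\le\frac1{\tau_n}.$$

The bracket in (4.2) is therefore at most $-(1-\sigma^2)\tau_n\|w_n-y_n\|^2$. Since $t+s\ge t\ge1$, the lemma follows. $\square$

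With Assumption 3.2, the following statement is [13, Theorem 4.2].

**Theorem 4.2** *Suppose that Assumption 3.1 holds and that $\liminf\tau_n>0$. If the parameters satisfy Assumption 3.2, or more generally (1.4), then the sequence $\{x_n\}$ of Algorithm 3.3 converges weakly to a point of $\Omega$.*

*Proof* By Lemma 3.5 we may assume (1.4). By Lemma 4.1, the nonnegative sequence $\{V_n(p)\}$ converges for every $p\in\Omega$. In particular $\{u_n\}$ is bounded, and the two subtracted terms in Lemma 4.1 tend to zero. Since $\liminf\tau_n>0$,

$$w_n-y_n\to0,\qquad d_n-(t_{n+1}-1)g_n\to0.$$

The first limit and (3.2) give $w_n-z_n\to0$. Hence $g_n\to0$ and, as $\inf\lambda_n>0$, also $v_n\to0$. Since $\{t_n\}$ is bounded, the second limit now gives $d_n\to0$. Consequently

$$u_n-x_n=t_{n+1}d_n\to0,\qquad y_n-x_n=(y_n-w_n)+d_n\to0.$$

By (3.1) and Lemma 2.2, every weak sequential cluster point of $\{u_n\}$ lies in $\Omega$.

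Let $p$ and $q$ be two such points. The sequence

$$V_n(p)-V_n(q)=2\langle u_n,q-p\rangle+\|p\|^2-\|q\|^2$$

converges. Computing its limit along the two subsequences gives $\langle p,q-p\rangle=\langle q,q-p\rangle$, so $p=q$. Thus the bounded sequence $\{u_n\}$ converges weakly to a point of $\Omega$, and so does $\{x_n\}$. $\square$

**Remark 4.3** The same proof covers the larger relaxation range of [7, (21)]. Let Assumption 3.1 hold, let $0\le\theta_n\le\theta<1$, and put $\kappa=(1-\theta)^2/(1-\theta+2\theta^2)$. Allow any positive $\tau_n$ with

$$0<\liminf\tau_n\le\limsup\tau_n<\frac{2\kappa}{1+\mu}.$$

Choose $\mu<\sigma<\nu<1$ such that $\tau_n\le2\kappa/(1+\nu)$ for large $n$. By (3.2), $\|w_n-z_n\|\le(1+\nu)\|w_n-y_n\|$, so the right side of (4.3) is at least

$$\frac2{1+\nu}\|w_n-z_n\|^2+(\nu^2-\sigma^2)\|w_n-y_n\|^2.$$

Since $t+2s^2\le1/\kappa\le2/((1+\nu)\tau_n)$, Lemma 4.1 holds with $\nu^2-\sigma^2$ in place of $1-\sigma^2$. The proof of Theorem 4.2 then gives weak convergence as before.

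## 5 Examples

The iteration is unchanged, so we refer to [7, 13] for numerical experiments. The examples below compare the hypotheses and the energies.

**Example 5.1** Let $\tau_n\equiv\frac12$. Assumption 3.2 requires $\{\theta_n\}$ to be nondecreasing with limit less than $\frac13$. The threshold in (1.4) equals $\frac12$ at $\theta=\frac13$, so Theorem 4.2 admits every sequence in $[0,\frac13]$. This includes the constant sequence $\frac13$ and sequences that are reset to $0$ infinitely often. Condition (1.4) is therefore strictly weaker than the hypothesis of [13].

**Example 5.2** Let $\theta_n\equiv\theta<1$. Then $t_n=1/(1-\theta)$ and $x_n=(1-\theta)u_n+\theta x_{n-1}$. Expanding $\|x_n-p\|^2$ gives

$$(1-\theta)V_n(p)=\|x_n-p\|^2-\theta\|x_{n-1}-p\|^2+\frac{\theta(1+\theta)}{1-\theta}\|x_n-x_{n-1}\|^2.$$

For constant inertia, $V_n$ is thus a multiple of a classical energy (1.2), written as a sum of squares. For variable inertia the two behave differently. The increment of (1.2) contains the term $(\theta_n-\theta_{n+1})\|x_n-p\|^2$, whose sign has to be controlled. No such term occurs in (4.2), because the weights $t_n$ absorb the variation of $\theta_n$ exactly.

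## 6 Conclusion

We have proved the convergence theorem of [13] by combining Tseng's one-step estimate with the identity (4.2). The energy is a sum of squares, so boundedness, vanishing residuals and uniqueness of the weak cluster point all follow from one descent inequality. The identity also accounts for the threshold in (1.4), which is the reciprocal of the coefficient $t+2(t-1)^2$ at $t=1/(1-\theta)$. Monotonicity of the inertial factors is used only to pass from Assumption 3.2 to (1.4).

## References

Numbered statements in [7] and [11] refer to the arXiv versions.

1. Alvarez, F., Attouch, H.: An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. Set-Valued Anal. **9**, 3–11 (2001)
2. Attouch, H., Cabot, A.: Convergence rates of inertial forward-backward algorithms. SIAM J. Optim. **28**, 849–874 (2018)
3. Attouch, H., Cabot, A.: Convergence of a relaxed inertial proximal algorithm for maximally monotone operators. Math. Program. **184**, 243–287 (2020)
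4. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer, New York (2011)
5. Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. **2**, 183–202 (2009)
6. Boţ, R.I., Csetnek, E.R., Hendrich, C.: Inertial Douglas–Rachford splitting for monotone inclusion problems. Appl. Math. Comput. **256**, 472–487 (2015)
7. Boţ, R.I., Sedlmayer, M., Vuong, P.T.: A relaxed inertial forward-backward-forward algorithm for solving monotone inclusions with application to GANs. J. Mach. Learn. Res. **24** (2023). arXiv:2003.07886
8. Brézis, H.: Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. North-Holland, Amsterdam (1973)
9. Dong, Y.: New inertial factors of the Krasnosel'skiĭ–Mann iteration. Set-Valued Var. Anal. **29**, 145–161 (2021)
10. Lions, P.L., Mercier, B.: Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal. **16**, 964–979 (1979)
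11. Maulén, J.J., Fierro, I., Peypouquet, J.: Inertial Krasnoselskii–Mann iterations. Set-Valued Var. Anal. **32** (2024). arXiv:2210.03791
12. Maulén, J.J., Roldán, F., Vega, C.: Relaxed and inertial nonlinear forward-backward algorithm. arXiv:2507.18856 (2025)
13. Mzimela, L., Izuchukwu, C., Mebawondu, A.A., Narain, O.K.: A new relaxed inertial method for solving monotone inclusion problem. Rend. Circ. Mat. Palermo (2) **74**, 72 (2025)
14. Opial, Z.: Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull. Am. Math. Soc. **73**, 591–597 (1967)
15. Polyak, B.T.: Some methods of speeding up the convergence of iteration methods. USSR Comput. Math. Math. Phys. **4**(5), 1–17 (1964)
16. Tseng, P.: A modified forward-backward splitting method for maximal monotone mappings. SIAM J. Control Optim. **38**, 431–446 (2000)
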